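# Stationary points of Fletcher's merit function for barrier problems and the faces of the feasible region

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fletcher's exact and differentiable merit function for a logarithmic barrier problem is studied up to the boundary of the positive orthant, where its multiplier estimate is singular. The analysis takes place in a fixed neighbourhood of a compact feasible region. Let μ be the barrier parameter and c the penalty parameter. For a convex objective on a non-degenerate polytope, once c exceeds a constant multiple of 1/μ, the merit function has exactly one stationary point for each non-empty face, with Morse index equal to the codimension of the face. For fixed μ and large c, the correspondence is extended to non-convex problems under linear independence and a positive independence condition. Under the same conditions, the penalty parameter needed to separate a level set from the boundary is found up to a constant factor, for level sets that come close to the boundary. It can be exponential in 1/μ. Finally, linear independence is shown to exclude spurious local minimisers for large c, whereas the Mangasarian–Fromovitz condition does not.

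**Key Words:** Non-linear programming, interior point methods, exact penalty functions, spurious stationary points, faces of polytopes.

## 1 Introduction

Exact penalty functions replace a constrained problem by a single unconstrained one. Fletcher [7] showed that such a function can be differentiable if it contains a least squares estimate of the Lagrange multipliers, and Powell and Yuan [12] used it in the line search of a sequential quadratic programming method. Akrotirianakis and Rustem [1] carried the idea over to interior point methods for the problem

$$\min f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^q$ and $1\le q<n$. They form the barrier problem

$$\min\ B(x)=f(x)-\mu\sum_{i=1}^n\log x_i\quad\text{subject to}\quad g(x)=0, \tag{2}$$

and measure progress on it by

$$\phi_c(x)=B(x)-g(x)^T\hat y(x)+\frac c2\|g(x)\|^2,\qquad \hat y=(AA^T)^{-1}A\nabla B. \tag{3}$$

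Here $A=A(x)$ is the $q\times n$ Jacobian of $g$. We call the first order points of (2) *central points*, and we call a stationary point of $\phi_c$ *spurious* if $g\neq0$ there.

The existing theory excludes spurious points when $c$ is large compared with the derivative of the multiplier estimate; see Bertsekas [3, Proposition 4.22]. Estrin *et al.* [5] give an example of an infeasible stationary point and remove such points from compact sets by a further quadratic term. Goyens *et al.* [8] extend the classical results to approximate first and second order points, again on a compact set where the estimate is smooth. Estrin *et al.* [6] and Xiao *et al.* [15] construct different penalty functions, for which the bounds remain explicit constraints.

These results do not describe (3) near the boundary. The estimate $\hat y$ contains the terms $\mu/x_i$, which dominate the logarithms, so no bound on its derivative is available. This leads to our question: *which stationary points does $\phi_c$ have when $c$ is large?* To our knowledge it has not been considered before.

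We answer it in the region $\{x>0:\|g(x)\|<\delta\}$, where $\delta$ is small but independent of $\mu\in(0,1]$ and $c$. We assume that this region is bounded and that the active constraint gradients are linearly independent at feasible points. For items 2 and 3 we also assume that the columns of $A$ belonging to active bounds are positively independent, which is automatic for polytopes. Below, $K$ depends only on the problem.

1. For $c\ge K/\mu$, the local minimisers of $\phi_c$ are those of (2), and every spurious point has a direction of negative curvature (Theorem 1).
2. Increasing $c$ does not remove the spurious points. For fixed $\mu$ and all large $c$, every face of the feasible region produces a stationary point, and for generic $f$ we determine all of them (Theorem 2). For linear constraints, convex $f$ and every $c\ge K/\mu$, there is **exactly one stationary point for each non-empty face, and its index is the codimension of the face** (Theorem 3).
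3. Suppose that $f$ at a strictly feasible starting point exceeds its minimum over the boundary of the feasible region by $\Delta>0$. As $\mu\to0$, the least $c$ that separates the corresponding level set from the boundary is $\exp((2\Delta+o(1))/\mu)$ (Theorem 4 and Corollary 1).
4. Without linear independence, item 1 can fail. On a certain strictly feasible polytope, for every smooth $f$, every $\mu$ and all large $c$, there is a spurious strict local minimiser next to one particular vertex (Theorem 5).

Item 1 justifies, near the feasible region, the equivalence of minimisers used in [1]. Item 3 concerns the step before Lemma 2 of [1], where the logarithmic term is taken to keep the iterates away from zero. It shows that decrease of $\phi_c$ alone does not give this conclusion. We do not claim that the algorithm of [1] fails, since Newton directions can keep iterates interior for other reasons [14].

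The failure of line search methods found by Wächter and Biegler [13] is a different phenomenon, which does not depend on the merit function. Trajectories inside faces also arise in the boundary behaviour of interior point vector fields, studied by Bayer and Lagarias [2] and Megiddo and Shub [11]. In our setting the faces give rise to stationary points in the open orthant.

Section 2 contains the assumptions and basic estimates. Section 3 classifies the stationary points, Section 4 treats the level sets, and Section 5 gives the degenerate example.

## 2 The merit function and its derivatives

Let $F$ be the feasible region of (1), and let $a_i(x)$ be the columns of $A(x)$. For $I\subseteq\{1,\dots,n\}$ define the face

$$F_I=\{x\in F:\ x_i=0\text{ if and only if }i\in I\}.$$

Thus $F_\emptyset$ is the feasible region of (2). We write $x_{\min}=\min_i x_i$. The *index* of a stationary point is the number of negative eigenvalues of the Hessian, and the point is *non-degenerate* if the Hessian is non-singular. Throughout, $0<\mu\le1$ and $c\ge0$.

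**Assumptions:**

**A1:** The functions $f$ and $g$ are infinitely differentiable, $F\ne\emptyset$, and $\{x\ge0:\|g(x)\|\le\delta_0\}$ is bounded for some $\delta_0>0$.

**A2:** If $x\in F_I$, the columns $a_j(x)$, $j\notin I$, span $\mathbb R^q$.

**A3:** If $x\in F_I$, there is a vector $h$ with $a_i(x)^Th>0$ for all $i\in I$.

Assumption A2 is the linear independence constraint qualification. It makes each non-empty $F_I$ a manifold of dimension $n-q-|I|$. By Gordan's theorem, A3 holds when $g$ is affine and $F$ is bounded. It also holds when the only bounds that can be active are those on slack variables.

Put $V=(AA^T)^{-1}A$, with columns $v_i$, and put $u=V^Tg$. Then $Au=g$ and

$$\phi_c=f-u^T\nabla f+\mu\sum_{i=1}^n\Big(\frac{u_i}{x_i}-\log x_i\Big)+\frac c2\|g\|^2. \tag{4}$$

We first make the assumptions uniform.

**Lemma 1** *Let A1 and A2 hold. There are $\delta\in(0,\delta_0]$ and $\kappa\in(0,1)$ with the following property. If $x\ge0$, $\|g(x)\|\le\delta$ and $S(x)=\{i:x_i<\kappa\}$, then*

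$$\sum_{j\notin S(x)}(a_j^Ty)^2\ge\kappa^2\|y\|^2\quad\text{for all }y\in\mathbb R^q. \tag{5}$$

*If A3 also holds, the constants can be chosen so that, for each such $x$, some unit vector $h$ satisfies*

$$v_i^Th\ge\kappa\quad\text{for all }i\in S(x). \tag{6}$$

**Proof** Otherwise there are counterexamples with $\delta,\kappa\to0$. A subsequence converges to a point of some $F_I$, and eventually $S(x)\subseteq I$. Assumption A2 and continuity then give (5). Since $v_i^T(AA^Th)=a_i^Th$, Assumption A3 gives (6) in the same way. This is a contradiction. •

We work in the open set

$$N=\{x>0:\ \|g(x)\|<\delta\}.$$

The letter $C$ denotes positive constants independent of $x$, $\mu$ and $c$, whose values may change from line to line. We shall reduce $\delta$ twice, which does not increase the constants of this section. For $x\in N$ define

$$\rho_i=u_i/x_i,\qquad T=\mu/x_{\min},\qquad w=\hat y-cg,$$

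$$E_i=g^T\big[(\partial_iV)\nabla B+V\,\partial_i\nabla f\big],\qquad z=\nabla f-A^Tw-E.$$

Note that $\|u\|\le C\|g\|$ and $\|E\|\le C(1+T)\|g\|$.

**Lemma 2** *Let A1 and A2 hold, and let $x\in N$ be a stationary point of $\phi_c$. Then*

$$x_iz_i=\mu(1+\rho_i)\quad\text{for all }i, \tag{7}$$

$$\|w\|+\|z\|\le C(1+T\|g\|), \tag{8}$$

$$\Big|\,c\|g\|^2-\mu\sum_i\rho_i^2\,\Big|\le C(1+T)\|g\|^2. \tag{9}$$

*Moreover, if $Ad=0$, then*

$$\Big|\,d^T\nabla^2\phi_c\,d-\mu\sum_i(1+2\rho_i)\frac{d_i^2}{x_i^2}\,\Big|\le C\Big(1+\frac{\mu\|g\|}{x_{\min}^2}\Big)\|d\|^2. \tag{10}$$

**Proof** Differentiating $\hat y=V\nabla B$ gives $g^T\partial_i\hat y=\mu u_i/x_i^2+E_i$. Hence

$$\partial_i\phi_c=\partial_iB-a_i^Tw-\frac{\mu u_i}{x_i^2}-E_i=z_i-\frac{\mu(1+\rho_i)}{x_i}, \tag{11}$$

which proves (7). For $j\notin S(x)$, equation (7) gives $|z_j|\le C$, and so $|a_j^Tw|\le C(1+T\|g\|)$. Now (5) yields (8).

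Next multiply (11) by $u_i$ and sum. Since $u^T(\nabla B-A^Tw)=g^T(\hat y-w)=c\|g\|^2$, we obtain $c\|g\|^2=\mu\sum_i\rho_i^2+u^TE$. This proves (9).

Finally, if $Ad=0$, then

$$d^T\nabla^2\phi_c\,d=d^T\nabla^2B\,d-w^Tg''[d,d]-g^T\hat y''[d,d],$$

where

$$\hat y''[d,d]=V''[d,d]\nabla B+2V'[d]\nabla^2B\,d+V\,\nabla^3B[d,d].$$

The logarithms contribute $\mu\sum_i d_i^2/x_i^2$ through $d^T\nabla^2B\,d$, and $2\mu\sum_i u_id_i^2/x_i^3$ through $\nabla^3B$. By (8) and the boundedness of $N$, the other terms are bounded by the right hand side of (10). •

If $g(x)=0$, then $\nabla\phi_c=\nabla B-A^T\hat y$. The feasible stationary points are therefore exactly the central points. By (7) and (8) they satisfy $x_{\min}\ge\mu/C$.

Equation (7) also indicates where the faces come from. It can be written as

$$x_i(x_iz_i-\mu)=\mu u_i.$$

As $u_i\to0$, this allows the branch $x_i=0$ as well as the usual condition $x_iz_i=\mu$.

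## 3 Stationary points of the merit function

### 3.1 Local minimisers

The next lemma measures the growth of $\phi_c$ in directions normal to the feasible region.

**Lemma 3** *Let A1 and A2 hold. There is $\sigma>0$ with the following property. If $p\in F_\emptyset$, $\nu\in\operatorname{range}A(p)^T$ and $\|\nu\|\le\sigma p_{\min}$, then $p+\nu\in N$ and*

$$\phi_c(p+\nu)\ge B(p)+\frac cC\|\nu\|^2\quad\text{whenever}\quad c\ge C\Big(1+\frac{\mu}{p_{\min}^2}\Big). \tag{12}$$

*The map $(p,\nu)\mapsto p+\nu$ is open where $\|\nu\|<\sigma p_{\min}$.*

**Proof** For small $\sigma$, openness follows from the tubular neighbourhood theorem and the compactness of $F$. We also have $\|g(p+\nu)\|\ge\|\nu\|/C$. On the segment from $p$ to $p+\nu$, all components are at least $p_{\min}/2$, and $\|g\|\le C\sigma p_{\min}<\delta$.

On this segment the $j$-th derivative of $\hat y$ is bounded by $C(1+\mu/p_{\min}^{j+1})$ for $j=0,1,2$. In $\nabla^2\phi_0$ the second derivative of $\hat y$ is multiplied by $g$, so $\|\nabla^2\phi_0\|\le C(1+\mu/p_{\min}^2)$. Since $\phi_0(p)=B(p)$ and $\nabla\phi_0(p)^T\nu=0$, Taylor's theorem and $\phi_c=\phi_0+\frac c2\|g\|^2$ give (12). •

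**Theorem 1** *Let A1 and A2 hold, and let $\delta$ be sufficiently small. There is $K$ such that, for all $\mu\in(0,1]$ and $c\ge K/\mu$, every spurious point in $N$ has positive index, and the local minimisers of $\phi_c$ in $N$ are exactly the local minimisers of (2).*

**Proof** Let $x$ be stationary, and choose $i$ with $x_i=x_{\min}$. By (7) and (8),

$$|1+\rho_i|\le C(T^{-1}+\delta).$$

Suppose that $T\ge T_0$, where $T_0$ is a large constant. For small $\delta$ we then have $1+2\rho_i\le-\frac12$ and $i\in S(x)$. By (5) there is $d$ with $Ad=0$, $d_i=1$, $d_j=0$ for the other $j\in S(x)$, and $\|d\|\le C$. From (10),

$$d^T\nabla^2\phi_c\,d\le C-\Big(\frac12-C\delta\Big)\frac{T^2}{\mu}<0.$$

If instead $T<T_0$, then (9) gives $c\|g\|^2\le C\|g\|^2/\mu$, so $g=0$ when $K$ is large. This proves the first assertion.

Consequently a local minimiser of $\phi_c$ in $N$ is feasible. It is a local minimiser of (2), because $\phi_c=B$ on $F_\emptyset$. Conversely, a local minimiser of (2) is a central point, so $p_{\min}\ge\mu/C$ at all nearby feasible points $p$. For large $K$, Lemma 3 shows that it is a local minimiser of $\phi_c$. •

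### 3.2 Stationary points and faces

Define

$$\varepsilon=\sqrt{\mu/c},\qquad \theta=\varepsilon/\mu=(c\mu)^{-1/2}.$$

The *label* of a stationary point is the set $I=\{i:\rho_i<-\frac12\}$. We first show that the components inside and outside the label lie on two separate scales.

**Lemma 4** *Let A1–A3 hold, let $\delta$ be sufficiently small, and let $c\ge1/\mu$. A stationary point in $N$ with label $I$ satisfies $\|g\|\le C\varepsilon$ and*

$$\begin{aligned}
|1+\rho_i|&\le C\theta, & \varepsilon/C\le x_i&\le C\varepsilon &&(i\in I),\\
|\rho_j|&\le C\theta, & x_j&\ge\mu/C &&(j\notin I).
\end{aligned} \tag{13}$$

*Moreover $\big|\,c\|g\|^2/\mu-|I|\,\big|\le C\theta$.*

**Proof** If $S(x)\ne\emptyset$, the vector $h$ in (6) satisfies $h^T\hat y\le C-\kappa T$. Otherwise $T\le1/\kappa$. In both cases $\hat y=w+cg$ and (8) give

$$T\le C(1+\delta T+c\|g\|).$$

For small $\delta$ it follows that

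$$T\le C(1+c\|g\|). \tag{14}$$

Put $G=c\|g\|^2$. Then $T\|g\|\le C(1+G)$ and $\|z\|\le C(1+G)$. By (7),

$$\mu\rho_i(1+\rho_i)=u_iz_i. \tag{15}$$

Using $\rho^2\le1+2\rho(1+\rho)$ in (9), we obtain $G\le n\mu+C\|g\|(1+G)$. For small $\delta$ this gives

$$G\le2n\mu+C\|g\|=2n\mu+C\theta\sqrt{\mu G}.$$

Since $\theta\le1$, we conclude that $G\le C\mu$. Hence $\|g\|\le C\varepsilon$ and $\|z\|\le C$. By (14), $T\le C/\theta$, which means $x_{\min}\ge\varepsilon/C$.

Equation (15) now gives $|\rho_i(1+\rho_i)|\le C\theta$, and the bounds on $\rho$ in (13) follow. For $i\in I$ we have $x_i\le2|u_i|\le C\varepsilon$. For $j\notin I$, equation (7) gives $x_jz_j\ge\mu/2$. The last assertion follows from (9), since $(1+T)\|g\|^2\le C\theta\mu^2$. •

The position of a stationary point along its face is governed by the following function. For $s\in F_I$ let $V_I(s)$ have columns $v_i(s)$, $i\in I$, and set

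$$\omega_I(s)=\max_{t>0}\Big[\sum_{i\in I}\log t_i-\frac12\|V_I(s)t\|^2\Big], \tag{16}$$

$$B_I(s)=f(s)-\mu\sum_{j\notin I}\log s_j,\qquad \Psi_I=B_I+\mu\,\omega_I.$$

We take $\omega_\emptyset=0$. By (6), $\|V_It\|\ge\kappa\sum_it_i$ for $t>0$, so the maximum in (16) is attained. The Hessian in $t$ is negative definite, so the maximiser $t(s)$ is unique. For the same reasons, $t$ and $\omega_I$ are defined and smooth on a neighbourhood of the closure of $F_I$. The maximiser satisfies

$$t_i\,v_i^TV_It=1\qquad(i\in I). \tag{17}$$

This is the classical diagonal scaling of the matrix $V_I^TV_I$ to unit row sums; see Marshall and Olkin [10] and Khachiyan and Kalantari [9].

Stationary points and indices of $\Psi_I$ refer to the manifold $F_I$. If $F_I$ has dimension zero, each of its points counts as non-degenerate with index zero.

**Theorem 2** *Let A1–A3 hold, let $\delta$ be sufficiently small, and fix $\mu\in(0,1]$. The following statements hold for all sufficiently large $c$.*

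*(i) Each connected component of each non-empty face $F_I$ gives a distinct stationary point of $\phi_c$ in $N$. This point has label $I$ and index $|I|$, and lies within $O(\varepsilon)$ of the component.*

*(ii) Suppose that the stationary points of all the functions $\Psi_I$ are non-degenerate. Then the stationary points of $\phi_c$ in $N$ correspond bijectively to the pairs $(I,s)$ in which $s\in F_I$ is stationary for $\Psi_I$. The point $x$ corresponding to $(I,s)$ is non-degenerate and has label $I$. Its index is $|I|$ plus the index of $s$, and*

$$x=s+O(\varepsilon),\qquad x_i=\frac{\varepsilon}{t_i(s)}+O(\varepsilon^2)\quad(i\in I),$$

$$\phi_c(x)=\Psi_I(s)+\frac{|I|\,\mu}{2}\log\frac c\mu+O(\varepsilon).$$

*The constants in these $O$ terms may depend on $\mu$.*

**Proof** Fix $I$ and put $k=|I|$.

*Localisation.* At a stationary point $s$ of $\Psi_I$ there is $y$ with

$$\partial_j(f+\mu\omega_I)-\mu/s_j=a_j^Ty\qquad(j\notin I).$$

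The equations with $j\notin S(s)$ bound $y$, by (5). Hence, for a sufficiently large $C$, the point $s$ lies in the compact set

$$Z=\{s\in F_I:\ s_j\ge\mu/C\text{ for }j\notin I\}.$$

By Lemma 4, after enlarging $C$, the set $Z$ also contains every limit, as $c\to\infty$, of stationary points of $\phi_c$ with label $I$. In particular the label $I$ does not occur for large $c$ if $F_I=\emptyset$. Otherwise choose an open subset $\Omega\supset Z$ of $F_I$ with compact closure in $F_I$.

*Rescaling.* Let $\pi$ be the nearest point map onto $F_I$, which is smooth near $\overline\Omega$. By A2, the map $x\mapsto(\pi(x),x_I,g(x))$ has an invertible derivative on $\overline\Omega$, and it is injective there. It is therefore a diffeomorphism near $\overline\Omega$. Let $\chi$ be its inverse, and substitute $x=\chi(s,\varepsilon\xi,\varepsilon\gamma)$ with $\xi>0$. By (4), the function $\Phi=\phi_c+k\mu\log\varepsilon$ becomes

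$$\Phi=B_I(x)-\varepsilon\gamma^TV(x)\nabla B_I(x)+\mu\Big[\sum_{i\in I}\Big(\frac{v_i(x)^T\gamma}{\xi_i}-\log\xi_i\Big)+\frac12\|\gamma\|^2\Big].$$

The right hand side is smooth in $(\varepsilon,s,\xi,\gamma)$, including at $\varepsilon=0$. With $t_i=1/\xi_i$, its value there is

$$B_I(s)+\frac\mu2\|\gamma+V_I(s)t\|^2+\mu\Big[\sum_{i\in I}\log t_i-\frac12\|V_I(s)t\|^2\Big]. \tag{18}$$

For fixed $s$, use $t$ and $\gamma+V_It$ as coordinates. We see that (18) has exactly one stationary point, namely $t=t(s)$, $\gamma=-V_It(s)$. It is non-degenerate, has index $k$, and has value $\Psi_I(s)$.

*Reduction.* Choose a compact box $D\subset\{(\xi,\gamma):\xi>0\}$ whose interior contains these points for all $s\in\overline\Omega$, and also all values of $(x_I,g)/\varepsilon$ allowed by Lemma 4. We apply the implicit function theorem and compactness. For small $\varepsilon$ and every $s\in\overline\Omega$, the function $\Phi(\varepsilon,s,\cdot,\cdot)$ has exactly one stationary point in $D$. This point is smooth in $(\varepsilon,s)$, non-degenerate and of index $k$. Its value $\Psi^\varepsilon(s)$ is smooth in $(\varepsilon,s)$, and $\Psi^0=\Psi_I$.

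The stationary points of $\Phi$ in $\Omega\times D$ therefore correspond to those of $\Psi^\varepsilon$ in $\Omega$. The Hessian of $\Psi^\varepsilon$ is a Schur complement of that of $\Phi$, so the nullities agree and the indices differ by $k$. At these points $\rho_i=-1+O(\varepsilon)$ for $i\in I$, by (17), and $\rho_j=O(\varepsilon)$ otherwise. Hence they have label $I$. By the localisation step, for large $c$ they are all the stationary points with that label.

*Conclusion.* The level sets of $\Psi_I$ are compact. Thus $\Psi_I$ attains its minimum on each component of $F_I$, and only at points of $Z$. In particular there are finitely many components. For small $\varepsilon$, the function $\Psi^\varepsilon$ has a local minimiser in the intersection of $\Omega$ with each component. This proves (i).

Under the hypothesis of (ii), the implicit function theorem and compactness match the stationary points of $\Psi^\varepsilon$ bijectively with those of $\Psi_I$. The matching is smooth in $\varepsilon$ and preserves the index and non-degeneracy. The expansions follow. •

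Since $\omega_I$ does not involve $f$, Sard's theorem shows that the hypothesis of (ii) holds after adding almost any linear function to $f$.

### 3.3 Linear constraints

Let $g(x)=Ax-b$, with $F$ non-empty and bounded. Then A1 holds for smooth $f$, and A3 holds automatically. Assumption A2 is primal non-degeneracy. The non-empty sets $F_I$ are the relative interiors of the faces of the polytope $F$, and $|I|$ is the codimension. In this case the correspondence holds uniformly in $\mu$.

**Theorem 3** *Let $g$ be affine, let $f$ be convex, let A1 and A2 hold, and let $\delta$ be sufficiently small. There is $K$ such that, for all $\mu\in(0,1]$ and $c\ge K/\mu$, the labels give a bijection between the stationary points of $\phi_c$ in $N$ and the non-empty faces of $F$. Each point is non-degenerate, and its index is the codimension of its face. As $c\to\infty$ with $\mu$ fixed, the point with label $I$ tends to the minimiser of $B_I$ on $F_I$.*

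**Proof** We first find the inertia of the Hessian at any stationary point with label $I$. Let $P=A^TV$, the orthogonal projector onto the range of $A^T$, and put $\nu=Pd$. Differentiating (4) twice gives

$$\begin{aligned}
d^T\nabla^2\phi_c\,d={}&d^T\nabla^2f\,d-2\nu^T\nabla^2f\,d-\nabla^3f[u,d,d]\\
&+\mu\sum_i\frac{(1+2\rho_i)d_i^2-2d_i\nu_i}{x_i^2}+c\|A\nu\|^2.
\end{aligned} \tag{19}$$

Take $K$ large, so that $\varepsilon\le\theta\le K^{-1/2}$ are small.

Suppose that $d\neq0$ and $d_I=0$. By convexity, the sum of the first two terms is at least $-\nu^T\nabla^2f\,\nu$. The third term is at most $C\theta\mu\|d\|^2$ in absolute value. For $j\notin I$, the estimates (13) give

$$(1+2\rho_j)d_j^2-2d_j\nu_j\ge\tfrac14d_j^2-4\nu_j^2,\qquad \mu/C\le\mu/x_j^2\le C/\mu.$$

Therefore

$$d^T\nabla^2\phi_c\,d\ge\mu\Big(\frac1C-C\theta\Big)\|d\|^2+\Big(\frac cC-\frac C\mu\Big)\|\nu\|^2>0.$$

Next, $I\subseteq S(x)$ by (13). By (5), each $d_I$ extends linearly to a vector $d$ which vanishes on $S(x)\setminus I$ and satisfies $Ad=0$ and $\|d\|\le C\|d_I\|$. For $i\in I$ we have $1+2\rho_i\le-\frac12$ and $\mu/x_i^2\ge c/C$. Hence (19) is at most $(C-c/C)\|d_I\|^2$, which is negative for $d_I\ne0$.

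The Hessian is thus positive definite on a subspace of dimension $n-|I|$ and negative definite on one of dimension $|I|$. It is non-singular with index $|I|$.

Now fix $\mu$ and let $c$ vary in a compact subinterval of $[K/\mu,\infty)$. For large $K$, Lemma 4 confines the stationary points to a compact subset of $N$ and keeps every $\rho_i$ away from $-\frac12$. By the implicit function theorem, the number of stationary points with a given label is locally constant in $c$. It is therefore constant on $[K/\mu,\infty)$.

It remains to count for large $c$. Since $V$ is constant, so is $\omega_I$. The function $B_I$ has a positive definite Hessian and compact level sets on $F_I$. Hence $\Psi_I$ has exactly one stationary point on each non-empty face, and Theorem 2(ii) completes the proof. •

For example, the constraints $x_i+x_{m+i}=1$, $i=1,\dots,m$, describe a cube. For every smooth convex objective and every $c\ge K/\mu$, there are exactly $3^m$ stationary points in $N$. Of these, $2^k\binom mk$ have index $k$.

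The order $1/\mu$ in Theorems 1 and 3 cannot be improved. At the central point, take $d=Pe_i$ in (19), where $e_i$ is the $i$-th coordinate vector. This gives

$$d^T\nabla^2\phi_c\,d\le c\|a_i\|^2-P_{ii}^2z_i^2/\mu.$$

Boundedness of $F$ implies $a_i\ne0$ and $P_{ii}>0$. Thus, if some dual variable $z_i$ stays away from zero as $\mu\to0$, the central point can minimise $\phi_c$ only when $c$ is at least of order $1/\mu$. In that case all the saddle points are already present within a constant factor of the smallest useful penalty parameter.

## 4 Level sets of the merit function

The stationary values in Theorem 2 grow only logarithmically with $c$. We now determine what this means for the level sets. Let $\ell$ be a level for which the compact set

$$L=\{p\in F_\emptyset:\ B(p)\le\ell\}$$

is non-empty, and put $\eta=\min_{p\in L}p_{\min}$. Let $L_c$ be the union of those connected components of $\{x\in N:\phi_c(x)\le\ell\}$ which meet $L$.

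The following lemma allows the small components and the constraint values to be varied independently.

**Lemma 5** *Let A1–A3 hold. There is $r\in(0,\min\{\kappa,\delta\})$ with the following property. Let $p\in F$ and $S=S(p)$, and let $h$ satisfy (6) at $p$. For $\|\zeta-p_S\|\le r$ and $\|\gamma\|\le r$ there is a point $x=\psi(\zeta,\gamma)$ with*

$$x_S=\zeta,\qquad g(x)=\gamma,\qquad x_j\ge\kappa/2\ \ (j\notin S),\qquad v_i(x)^Th\ge\kappa/2\ \ (i\in S).$$

*The map $\psi$ has Lipschitz constant at most $C$, and $\psi(p_S,0)=p$.*

**Proof** Let $J$ be the complement of $S$. Set $x_S=\zeta$ and $x_J=p_J+A_J(p)^Ty$, and solve $g(x)=\gamma$ for $y$. At $p$ the Jacobian in $y$ is $A_JA_J^T$, whose eigenvalues are at least $\kappa^2$. The first two derivatives of $g$ are bounded near $F$, so the implicit function theorem applies with uniform constants. The inequalities follow by reducing $r$. •

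**Theorem 4** *Let A1–A3 hold. There are $\alpha,\beta>0$, independent of $\mu\in(0,1]$ and $\ell$, such that the following statements hold whenever $\eta\le\alpha\mu$.*

*(i) If $c\le\alpha\mu/\eta^2$, then $\phi_c$ is unbounded below on $L_c$.*

*(ii) If $c\ge\beta\mu/\eta^2$, then $L_c$ lies in a compact subset of $N$.*

**Proof** We take $\alpha<\kappa r/4$, and reduce it further below.

(i) Choose $p\in L$ and $i$ with $p_i=\eta$. First follow the path $x=\psi(p_S,-\tau h)$ for $0\le\tau\le4\eta/\kappa$. On it, $u_j\le-\kappa\tau/2$ for all $j\in S$. Apart from the penalty and the summands with $j\in S$, the terms of (4) are uniformly Lipschitz on the range of $\psi$. Hence, for small $\alpha$,

$$\phi_c(x)-B(p)\le C\tau-\frac{\kappa\mu\tau}{2\eta}+\frac{c\tau^2}2\le\frac{\mu\tau}{\eta}\Big(C\alpha-\frac\kappa2+\frac{2\alpha}\kappa\Big)\le0.$$

Then keep $\gamma=-4\eta h/\kappa$ and the other components of $\zeta$ fixed, and set $\zeta_i=\eta/\lambda$ with $\lambda\ge1$. On this second path $u_i\le-2\eta$. For small $\alpha$,

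$$\phi_c(x)-B(p)\le C\eta+\mu(\log\lambda-2\lambda)+8\alpha\mu/\kappa^2\le-\mu\lambda.$$

Both paths lie in $L_c$, and $\phi_c\to-\infty$ as $\lambda\to\infty$.

(ii) We first show that

$$\ell-B(p)\le C\mu\,p_{\min}/\eta\qquad(p\in L). \tag{20}$$

If $p_{\min}<r$, use Lemma 5 with $\gamma=0$ to lower the smallest component of $p$ to $\eta/2$. The resulting point lies outside $L$, so

$$\ell<B(p)+Cp_{\min}+\mu\log(2p_{\min}/\eta).$$

Since $\eta\le\mu$, this gives (20). Applied at a point with $p_{\min}=\eta$, it also gives

$$\ell\le C+n\mu\log(1/\eta). \tag{21}$$

If $p_{\min}\ge r$, then (21) and $B\ge-C$ give $\ell-B(p)\le C\mu/\eta$, and (20) follows again.

Consider the compact tube of points $p+\nu$ from Lemma 3 with $p_{\min}\ge\eta/2$ and $\|\nu\|\le\sigma p_{\min}$. Since $\mu/\eta^2\ge1$, inequality (12) holds throughout the tube when $\beta$ is large. If $\phi_c(p+\nu)\le\ell$ there, then $p\in L$, so $p_{\min}\ge\eta$. By (20),

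$$\|\nu\|^2\le\frac{C\mu\,p_{\min}}{c\,\eta}\le\frac{C}{\beta}\,p_{\min}^2<\sigma^2p_{\min}^2.$$

The level set therefore meets the tube only in its interior. The intersection is compact, is relatively open in the level set, and contains $L$. It must contain $L_c$. •

We apply the theorem first to a feasible starting point.

**Corollary 1** *Let A1–A3 hold, with $F\ne F_\emptyset$, and let $f_\partial$ be the minimum of $f$ on $F\setminus F_\emptyset$. Fix $x^0\in F_\emptyset$ with $\Delta=f(x^0)-f_\partial>0$, and take $\ell=\phi_c(x^0)=B(x^0)$. Let $c_*(\mu)$ be the infimum of those $c$ for which $L_c$ lies in a compact subset of $N$. Then*

$$\lim_{\mu\to0}\ \mu\log c_*(\mu)=2\Delta.$$

**Proof** By Theorem 4, it suffices to prove that $\mu\log(1/\eta)\to\Delta$. Let $0<\tau<\Delta/2$. By Lemma 5 there is a feasible point with exactly one zero component and with $f\le f_\partial+\tau$. Raise that component to $\exp(-(\Delta-2\tau)/\mu)$ while keeping $g=0$. At the new point $B\le f(x^0)-\tau+o(1)$, so the point lies in $L$ for small $\mu$. Hence $\liminf\mu\log(1/\eta)\ge\Delta$, and $\eta\to0$.

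Conversely, at a point $p\in L$ with $p_{\min}=\eta$,

$$f(x^0)+o(1)=\ell\ge B(p)\ge f_\partial+\mu\log(1/\eta)-o(1).$$

This gives the opposite inequality. •

For an infeasible starting point, a large penalty parameter does not help, because the starting level grows linearly with $c$.

**Corollary 2** *Under the assumptions of Theorem 3, fix $\mu$ and $x^0\in N$ with $g(x^0)\ne0$. For all sufficiently large $c$, the function $\phi_c$ is unbounded below on the component of $\{x\in N:\phi_c(x)\le\phi_c(x^0)\}$ that contains $x^0$.*

**Proof** Take $\ell=\phi_c(x^0)$ and fix $p\in F_\emptyset$. Since $\phi_0$ is Lipschitz on the segment from $x^0$ to $p$, there is $C'$ independent of $c$ with

$$\phi_c\big((1-\tau)x^0+\tau p\big)-\ell\le\tau\Big(C'-\frac c2\|g(x^0)\|^2\Big),\qquad0\le\tau\le1.$$

For large $c$ the segment therefore joins $x^0$ to $L$ within the level set. As $L$ is convex, the component in question is $L_c$.

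The polytope has a non-empty boundary, so $\eta\to0$ as $\ell\to\infty$. Inequality (21) was derived without any restriction on $c$, and it shows that $\eta$ decreases exponentially with $c$. Thus $c\eta^2\to0$, and Theorem 4(i) applies. •

## 5 A degenerate example

Theorem 1 finds negative curvature by moving one small component while holding the others fixed. At a degenerate vertex this may be impossible. We show that the conclusion can then fail, even for linear programs which satisfy the Mangasarian–Fromovitz condition everywhere.

**Theorem 5** *There is a three-dimensional polytope $F=\{x\ge0:Ax=b\}$ with a vertex $\bar x$ and the following properties. The matrix $A$ has full row rank, $F$ contains a positive point, and no bound is redundant. For every smooth $f$, every $\mu\in(0,1]$ and all sufficiently large $c$, the function $\phi_c$ has a spurious local minimiser $x(c)$ with positive definite Hessian. Moreover $x(c)\to\bar x$ as $c\to\infty$.*

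**Proof** *The polytope.* We choose $k=360$ numbers $\rho_i$ and vectors $m_i=(1-\rho_i,\tau_i,\pm\tau_i)^T$ according to Table 1.

| $\rho_i$ | $\tau_i$ | Copies for each sign |
|---:|---:|---:|
| −6 | 200 | 1 |
| 0 | 810 | 1 |
| 12 | 1 | 1 |
| 0 | 1 | 177 |

Table 1: Data at the degenerate vertex.

For $s\in\mathbb R^3$ consider

$$H(s)=\sum_{i=1}^k\Big(\frac{\rho_i}{\xi_i}-\log\xi_i\Big),\qquad\xi_i=m_i^Ts+\rho_i.$$

At $s=(1,0,0)^T$ every $\xi_i$ equals one. The gradient $-\sum_i(1+\rho_i)m_i$ vanishes there, by the symmetry of the signs and the identities

$$-35+1-143+177=0,\qquad-1000+810+13+177=0.$$

The Hessian is

$$\sum_i(1+2\rho_i)m_im_i^T=2\begin{pmatrix}2664&-14688&0\\-14688&216302&0\\0&0&216302\end{pmatrix},$$

which is positive definite.

The points $m_i/\tau_i$ lie on two opposite sides of a rectangle in the plane whose second coordinate is one. An arbitrarily small perturbation within that plane makes them distinct vertices of a convex polygon. We perturb the $m_i$ accordingly and keep the $\rho_i$ fixed. Then $H$ still has a non-degenerate local minimiser $\bar s$, at which $\xi>0$.

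The cone $\{s:m_i^Ts\ge0,\ i\le k\}$ is now pointed, has non-empty interior, and has $k$ facets. Truncate it away from its apex by three further facets with linearly independent normals, so that it becomes bounded. Write the $n=k+3$ slacks of the resulting polytope as $x=\bar x+Ms$. The zero components of $\bar x$ are those in $I=\{1,\dots,k\}$.

*The equations.* Let $U=\ker M^T$. The last three rows of $M$ are independent, so there is $\bar\nu\in U$ with $\bar\nu_i=\rho_i$ for $i\in I$. Near $\bar\zeta=(\bar s,\bar\nu)\in\mathbb R^3\times U$, define

$$\Gamma_0(s,\nu)=\sum_{i\in I}\Big(\frac{\nu_i}{m_i^Ts+\nu_i}-\log(m_i^Ts+\nu_i)\Big).$$

Since $\nabla H(\bar s)=0$, we have $\nabla\Gamma_0(\bar\zeta)=(0,-\bar z)$ for some $\bar z\in U$. Differentiating the identity $\Gamma_0(\lambda\zeta)=\Gamma_0(\zeta)-k\log\lambda$ gives

$$\bar z^T\bar\nu=k,\qquad\nabla^2\Gamma_0(\bar\zeta)\,\bar\zeta=(0,\bar z).$$

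Let $\Pi$ be the orthogonal projector onto $U\cap\bar\nu^\perp$. For $\Lambda>0$ put

$$Q=\bar z\bar z^T/k+\Lambda\Pi,\qquad\Gamma=\Gamma_0+\tfrac12\nu^TQ\nu.$$

The matrix $Q$ is positive definite on $U$, vanishes on $U^\perp$, and satisfies $Q\bar\nu=\bar z$. Hence $\nabla\Gamma(\bar\zeta)=0$ and $\nabla^2\Gamma(\bar\zeta)\bar\zeta=(0,2\bar z)$.

A direction $(s,\nu)$ with $\Pi\nu=0$ has the form $(s',0)+\lambda\bar\zeta$. The second derivative of $\Gamma$ in this direction is

$$s'^T\nabla^2H(\bar s)\,s'+2k\lambda^2,$$

which is positive unless the direction is zero. A quadratic form that is positive definite on the kernel of a positive semidefinite form becomes positive definite when a large multiple of the latter is added [4]. We may therefore fix $\Lambda$ so that $\nabla^2\Gamma(\bar\zeta)$ is positive definite.

Choose a $k\times n$ matrix $A$ with $A^TA=Q$, and set $b=A\bar x$. Then $A$ has full row rank and its kernel is the range of $M$. Thus $F$ is the polytope constructed above.

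*The minimiser.* Substitute $x=\bar x+\varepsilon(Ms+\nu)$, where $\varepsilon=\sqrt{\mu/c}$. Then $u(x)=\varepsilon\nu$, and (4) becomes

$$\phi_c(x)+k\mu\log\varepsilon=B_I(x)-\varepsilon\nu^T\nabla B_I(x)+\mu\,\Gamma(s,\nu).$$

The right hand side is smooth at $\varepsilon=0$, where it equals $B_I(\bar x)+\mu\Gamma$. By the implicit function theorem, for all small $\varepsilon$ it has a non-degenerate local minimiser at $\bar\zeta+O(\varepsilon)$. The corresponding point $x(c)$ is positive and tends to $\bar x$. It is infeasible because $A\bar\nu\ne0$. •

The objective in Theorem 5 is arbitrary. In particular, it may be a linear function whose unique maximiser over $F$ is $\bar x$. Increasing the penalty parameter then drives a strict local minimiser of the merit function towards the worst feasible point of the linear program.
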